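# How Far Can Path Timing Replace an Actuator? Matching Exponential Bounds for Linear Plants on Closed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear plants that have fewer inputs than outputs and must follow a closed path with bounded inputs and free forward timing. Faulwasser and Findeisen suggested using the virtual input of the timing law in place of one missing actuator. We determine how well this can work. An explicit stable plant of order $n$, with one input fewer than outputs, follows with error $e^{-\Omega(n)}$ every path whose first two coordinates run counterclockwise along a normalized quasicircle with a given constant. The plant does not depend on the path. Conversely, one path in this class forces an error $e^{-O(n)}$ on every underactuated linear plant of order $n$, whatever the timing. If two inputs are missing and the plant is stabilizable, some ellipse already forces an error of at least a constant times $n^{-7}$. The von Koch snowflake provides the extremal example.

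## I. Introduction

Tracking an arbitrary reference trajectory normally takes one actuator per output. Path following asks for less, since the controller may decide when to visit each point of the reference curve. This freedom is known to remove performance limits caused by unstable zeros [2]. It is natural to ask whether it can also make up for missing actuators.

Faulwasser and Findeisen [1] generate the timing by a chain of integrators with a virtual input. They give convergence conditions for predictive path following in terms of terminal regions and end penalties. Their structural tool for finding these is a transverse normal form, which they derive for plants with as many inputs as outputs [1, Assumption 6 and Lemma 3]. In [1, Remark 5] they suggest letting the virtual input stand in for an actuator when exactly one is missing.

Closed paths put this suggestion to the test. Take a linear plant $(A,B,C)$ with one input and two outputs of relative degree $r$, and a timing law of length $r$. The decoupling matrix of the path error is $(CA^{r-1}B,\,-p'(\theta))$. Its determinant is the derivative of a periodic function, so it vanishes at least twice per lap. On an intricate path it vanishes many times. Local normal forms such as those of [3] therefore do not settle the question. Closed paths have been studied for the planar aircraft with two inputs in [4], and through normal forms for linear plants in [5].

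The closest earlier results come from the topology of plane curves. Loewner [6], see also [7], showed that the periodic output curves of certain single-input linear systems have nonnegative winding numbers. Following work of Titus, Farias [8] represented large classes of curves by differential shears whose coefficients vary in time and depend on the curve. We are not aware of earlier bounds that relate the order of a single time-invariant plant to its accuracy on a whole class of closed paths under free timing.

We prove such bounds for the class $\mathcal Q_K$ of Section II, which consists of paths lying over normalized, counterclockwise quasicircles. Let $K$ be fixed and sufficiently large, and suppose that one linear plant must follow all paths in $\mathcal Q_K$ within a tolerance $\varepsilon$.

- With one missing input, the least possible order is $\Theta(\log(1/\varepsilon))$.
- With two or more missing inputs, a stabilizable plant needs order $\Omega(\varepsilon^{-1/7})$.

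Moreover, for every underactuated linear plant, exact path convergence with bounded inputs is impossible on an open and dense set of closed paths in the uniform norm. On those paths no terminal region or end penalty can produce it.

Section II states the problem. Section III proves the lower bounds, and Section IV constructs the plants and timings. Section V uses the snowflake to show that the exponential bounds match.

### Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $D=d/dt$. For a bounded function $g$ on $\mathbb R$ let
$$[g]=\limsup_{t\to\infty}\|g(t)\|.$$
Then $[k*g]\le\|k\|_{L^1}[g]$. The diameter of $g(I)$ is written $\operatorname{osc}_I g$. The largest peak of a scalar function on an interval $I$ is
$$\operatorname{pk}_I f=\sup_{t_1\le t_2\le t_3\text{ in }I}\min\{f(t_2)-f(t_1),\,f(t_2)-f(t_3)\}.$$
The definition and a comparison with the linear interpolant give
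$$\operatorname{pk}_I(f+g)\le\operatorname{pk}_I f+\operatorname{osc}_I g,\qquad \operatorname{pk}_I f\le|I|^2\sup_I|f''|.\tag{1}$$

We fix an even Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Put
$$\phi_\tau(t)=\tau^{-1}\phi(t/\tau),\qquad \Lambda=2\int(1+|t|)\,(|\phi|+|\phi'|+|\phi''|)\,dt .$$
The asymptotic modulus of continuity $w_g(\tau)=\limsup_{t\to\infty}\operatorname{osc}_{[t,t+\tau]}g$ is nondecreasing and subadditive. Hence $w_g(\lambda\tau)\le(1+\lambda)w_g(\tau)$. Since $\int\phi=1$ and $\int\phi''=0$, it follows that
$$[g-\phi_\tau*g]\le\Lambda w_g(\tau),\qquad [D^2(\phi_\tau*g)]\le\Lambda\tau^{-2}w_g(\tau).\tag{2}$$

## II. Underactuated Path-following Problems

We consider plants $\Sigma$ of the form
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\ u\in\mathbb R^{n_u},\ y\in\mathbb R^{n_y},\tag{3}$$
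with $1\le n_u<n_y$. A *closed path* is a continuous $2\pi$-periodic map $p:\mathbb R\to\mathbb R^{n_y}$. A *motion* consists of an initial state, a bounded piecewise continuous input, and a $\mathcal C^1$ timing with $\dot\theta\ge0$ and $\theta(t)\to\infty$. The best achievable path error is
$$\operatorname{err}(\Sigma,p)=\inf_{\text{motions}}\ \limsup_{t\to\infty}\|y(t)-p(\theta(t))\|.$$
The input bound is arbitrary, and the motion need not be periodic. Clearly
$$|\operatorname{err}(\Sigma,p)-\operatorname{err}(\Sigma,\tilde p)|\le\sup\|p-\tilde p\|.\tag{4}$$
Orientation-preserving reparametrizations of $p$ do not change the error. This is immediate for smooth ones and follows from (4) for continuous ones.

Suppose a controller solves the velocity-assigned problem [1, Problem 2] for a profile with $\liminf\dot\theta_{ref}>0$. Then $\operatorname{err}(\Sigma,p)=0$. Lower bounds on this quantity therefore apply to every controller and every such profile.

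**Definition 1 (Path class).** For $K\ge1$, a closed path belongs to $\mathcal Q_K$ if its first two coordinates parametrize a Jordan curve with the following properties:

i) It runs counterclockwise around the origin and lies in the annulus with radii $1/K$ and $1$.

ii) Any two of its points at distance $\delta$ bound an arc of diameter at most $K\delta$.

Condition ii) is Ahlfors' characterization of quasicircles [9]. It excludes narrow necks but allows corners and detail at every scale.

**Problem 1 (One plant for all paths).** Given $n$, $n_u$, $n_y$ and $K$, how small can $\sup_{p\in\mathcal Q_K}\operatorname{err}(\Sigma,p)$ be made by a plant of order at most $n$?

We will repeatedly use the following fact. If $u$ and $y$ are bounded, then so is the observable part of the state, because it is a bounded linear function of $(u,y)$ on $[t,t+1]$. In particular, $\dot y$ is then bounded.

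## III. Limits of Path-following Accuracy

### A. An Exponential Lower Bound

The difficult paths turn back in every direction, at every location and on every scale.

**Assumption 1 (Rough path).** There are $\alpha\in(0,1)$ and $c_-,c_+,l_0>0$ such that, for all intervals with $|I|\le l_0$ and all unit vectors $\nu$,
$$\operatorname{osc}_Ip\le c_+|I|^\alpha,\qquad \operatorname{pk}_I(\nu^Tp)\ge c_-|I|^\alpha .$$

**Theorem 1 (Exponential lower bound).** *Let the closed path $p$ satisfy Assumption 1. There is a constant $c>0$, depending only on $p$, such that every plant (3) of order $n\ge1$ satisfies $\operatorname{err}(\Sigma,p)\ge e^{-cn}$.*

The outputs obey a differential equation of order at most $n$. In a frequency band where one of its terms dominates, the output is nearly confined to a hyperplane. We show that each spatial scale of the path requires a change of the dominant term. Following the dominant term is the classical device of the Newton polygon.

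*Proof.* Put $\kappa=c_-/c_+\le1$ and $\sigma_0=c_-l_0^\alpha$. For all intervals $I$ and unit vectors $\nu$,
$$\operatorname{pk}_I(\nu^Tp)\ge\kappa\min\{\operatorname{osc}_Ip,\ \sigma_0\},\qquad \operatorname{osc}_{\mathbb R}(\nu^Tp)\ge\sigma_0.\tag{5}$$
Suppose that $\operatorname{err}(\Sigma,p)<\varepsilon<\sigma_0/4$. After a time shift, some motion has $\|y-p(\theta)\|\le\varepsilon$ for all $t\ge0$. Extend $y$ by $y(0)$ to negative times and write $w=w_y$. Since $\dot y$ is bounded, $w$ is continuous and $w(0)=0$.

*Step 1 (An equation for the output).* In the sense of distributions, $(y,Dy,\dots,D^ny)$ is a fixed linear function of $(x,u,\dots,D^{n-1}u)$. The first vector has $(n+1)n_y$ components and the second at most $nn_y$. Hence there are real vectors $a_0,\dots,a_n$, not all zero, with
$$\sum_{i=0}^na_i^TD^iy=0\quad\text{on }(0,\infty).\tag{6}$$
The function $\log r\mapsto\log\max_i\|a_i\|r^i$ is convex and piecewise affine with at most $n$ corners. We call the corresponding values of $r$ *break frequencies*.

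If a tempered distribution vanishes on $(0,\infty)$, its convolution with a Schwartz function tends to zero as $t\to\infty$. We use this in Steps 2 and 4.

*Step 2 (Choice of time scales).* Let $k$ be the least index with $a_k\ne0$. By (6), $\sum_{i\ge k}a_i^TD^{i-k}y$ is a polynomial on $(0,\infty)$. Its mollifications are bounded, so it is a constant $b$. Convolution with $\phi_\tau$ and (2) give
$$[a_k^Ty-b]\le\|a_k\|\Lambda w(\tau)+O(1/\tau)\qquad(\tau\to\infty).$$
Since $\theta\to\infty$, (5) shows that the left side is at least $\|a_k\|(\sigma_0/2-\varepsilon)$. Thus $\sup w>\sigma_1:=\sigma_0/(4\Lambda)$.

Let $R=\lceil12\Lambda/\kappa\rceil$ and $\sigma_j=\sigma_1R^{1-j}$ for $j\ge1$. Choose $\tau_j$ with $w(\tau_j)=\sigma_j$. Subadditivity gives
$$\tau_j/\tau_{j+1}\ge R-1\ge2.\tag{7}$$

*Step 3 (Each band is active in all directions).* Fix an index $j\ge1$ with
$$\varepsilon\le\kappa\sigma_j/16.\tag{8}$$
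The timing is continuous and monotone. By (5), every unit vector $\nu$ therefore satisfies
$$\limsup_{t\to\infty}\operatorname{pk}_{[t,t+\tau_j]}(\nu^Ty)\ge\kappa(\sigma_j-2\varepsilon)-2\varepsilon\ge\tfrac34\kappa\sigma_j .$$
Split the output as
$$y=(y-\phi_{\tau_{j+1}}*y)+g+\phi_{R\tau_j}*y,\qquad g=(\phi_{\tau_{j+1}}-\phi_{R\tau_j})*y .$$
By (2) and $w(R\tau_j)\le R\sigma_j$,
$$[y-\phi_{\tau_{j+1}}*y]\le\frac{\Lambda\sigma_j}R,\qquad [D^2(\phi_{R\tau_j}*y)]\le\frac{\Lambda\sigma_j}{R\tau_j^2},\qquad [g]\le2\Lambda R\sigma_j .$$
Now (1) yields $\frac34\kappa\sigma_j\le3\Lambda\sigma_j/R+2[\nu^Tg]$. By the choice of $R$,
$$[\nu^Tg]\ge\kappa\sigma_j/4\ge[g]/R^2\quad\text{for all unit vectors }\nu.\tag{9}$$
In particular $[g]>0$.

*Step 4 (Each band is close to a break frequency).* The filter that defines $g$ is supported in $\omega_-\le|\omega|\le\omega_+$, where $\omega_-=1/(R\tau_j)$ and $\omega_+=2/\tau_{j+1}$. On this band, the multipliers $i\omega$ and $1/(i\omega)$ agree with the Fourier transforms of
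$$D\phi_{1/\omega_+}\qquad\text{and}\qquad \mathbf 1_{t>0}-\int_{-\infty}^t\phi_{2/\omega_-}.$$
These kernels have $L^1$ norms at most $\Lambda\omega_+$ and $\Lambda/\omega_-$. Defining $D^{-1}$ by the second multiplier, we obtain
$$[D^lg]\le(\Lambda\omega_+)^l[g],\qquad [D^{-l}g]\le(\Lambda/\omega_-)^l[g]\qquad(l\ge1).$$

Let $S=4\Lambda R^2$, and suppose that $I_j=[\omega_-/S,\,S\omega_+]$ contains no break frequency. Then one index $k$ maximizes $\|a_i\|r^i$ throughout $I_j$. Evaluation at the endpoints gives
$$\|a_{k+l}\|\le\|a_k\|(S\omega_+)^{-l},\qquad \|a_{k-l}\|\le\|a_k\|(\omega_-/S)^l .$$
Filtering (6) shows that $\big[\sum_ia_i^TD^{i-k}g\big]=0$. For $\nu=a_k/\|a_k\|$ it follows that
$$[\nu^Tg]\le2\sum_{l\ge1}(\Lambda/S)^l\,[g]=\frac{2[g]}{4R^2-1}<\frac{[g]}{R^2}.$$
This contradicts (9). Hence $I_j$ contains a break frequency whenever (8) holds.

*Step 5 (Counting).* If $I_j$ meets $I_{j'}$ and $j<j'$, then (7) gives
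$$2^{j'-j-1}\le\tau_{j+1}/\tau_{j'}\le2RS^2 .$$
Each frequency therefore lies in at most $M=\lfloor3+\log_2(RS^2)\rfloor$ of the intervals. There are at most $n$ break frequencies, so (8) fails for $j=Mn+1$. Consequently
$$\operatorname{err}(\Sigma,p)\ge\frac{\kappa\sigma_0}{64\Lambda}\,R^{-Mn}.\qquad\blacksquare$$

### B. Plants with Two Missing Inputs

When two inputs are missing, smooth planar paths already impose a much larger error.

**Theorem 2 (Polynomial lower bound).** *Let (3) be stabilizable with $n_u\le n_y-2$. Then $\mathcal Q_2$ contains an ellipse $p(\theta)=P(\cos\theta,\sin\theta)^T$ with $\operatorname{err}(\Sigma,p)\ge c\,n^{-7}$. The constant $c>0$ depends only on $n_y$.*

In this subsection, constants in $O(\cdot)$ depend only on $n_y$. Let $H(s)$ be a real rational matrix with at most $n_y$ rows and columns and entries of degree $O(n)$. Suppose its supremum $\|H\|_\infty$ on the imaginary axis is finite. It acts on bounded functions as $H(D)g=H(\infty)g+h*g$, where $h$ is a two-sided, exponentially decaying kernel. We have
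$$[H(D)g]\le O(n)\,\|H\|_\infty[g].\tag{10}$$
Indeed, the $L^1$ norm of a stable scalar impulse response is at most twice the sum of its Hankel singular values [10]. For the stable and the antistable part of each entry, these values are at most $\|H\|_\infty$.

*Proof of Theorem 2.*

*Step 1 (Unreachable output directions).* We discard the unobservable part of the plant. Motions with finite error then have bounded states, so their inputs remain bounded after a stabilizing feedback transformation. We may thus assume that $A$ is Hurwitz. With $G(s)=C(sI-A)^{-1}B$ we have $[y-G(D)u]=0$, where signals are extended by constants to $t<0$.

Let $G_1$ consist of a maximal set of columns of $G$ that are independent over the rational functions. Define
$$\Pi(s)=I-G_1(s)\big(G_1(-s)^TG_1(s)\big)^{-1}G_1(-s)^T,$$
with $\Pi=I$ if $G=0$. Then $\Pi G=0$, and the entries of $\Pi$ have degree $O(n)$. On the imaginary axis its singularities are removable, and it is an orthogonal projector of rank at least two. The real and imaginary parts of its entries are bounded by one and have $O(n)$ monotone pieces. Hence the curve $\omega\mapsto\Pi(i\omega)$ has length $O(n)$.

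*Step 2 (Choice of the ellipse).* Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\mu\in(0,1)$. Draw $P\in\mathbb R^{n_y\times2}$ uniformly from the Frobenius ball of radius $1/4$ around $\frac34(I_2,0)^T$. Then $\|P\|\le1$. The upper $2\times2$ block has positive determinant and singular values in $[1/2,1]$, so the ellipse belongs to $\mathcal Q_2$.

We claim that for $\rho=c_0\mu^4/n$, with $c_0=c_0(n_y)$ small, some such $P$ satisfies
$$\|\Pi(i\omega)Pz\|\ge\rho\quad\text{for all }\omega\text{ and all unit }z\in\mathbb C^2\text{ with }|z^*Jz|\ge\mu.\tag{11}$$

Fix $\omega$ and such a vector $z$. Since $|z^*Jz|=2|\det(\operatorname{Re}z,\operatorname{Im}z)|$, the real-linear bijection $P\mapsto Pz$ has all singular values at least $\mu/2$. Its composition with $\Pi(i\omega)$ has at least four singular values of that size or larger. Therefore $\|\Pi(i\omega)Pz\|\le3\rho$ has probability $O(\rho^4/\mu^4)$.

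The curve $\Pi(i\omega)$ has a $\rho$-net of size $O(n/\rho)$. Up to a phase factor, the admissible vectors $z$ have a $\rho$-net of size $O(\rho^{-2})$. The probability that some pair of net points gives a value of at most $3\rho$ is thus $O(n\rho/\mu^4)<1$. If no pair does, (11) holds.

*Step 3 (Decomposition of the area form).* Put $\delta=\mu\rho^2$ and
$$W=P^T\Pi P,\qquad X=\delta(\delta I+W)^{-1},\qquad H=(I+X)J(\delta I+W)^{-1}P^T\Pi .$$
Then $HG=0$ and $HP=(I+X)J(I-X)$. Hence
$$J=XJX+HP+Z,\qquad Z=JX-XJ.\tag{12}$$
On the imaginary axis, $W$ is positive semidefinite and $Z$ is Hermitian. The inequality $\sqrt\lambda/(\delta+\lambda)\le1/(2\sqrt\delta)$ gives $\|H\|_\infty\le\delta^{-1/2}$.

Let $z_1,z_2$ be orthonormal eigenvectors of $W(i\omega)$ with eigenvalues $\lambda_1\ge\lambda_2$. In this basis $XJX$ has the entries
$$\frac{\delta^2\,z_k^*Jz_l}{(\delta+\lambda_k)(\delta+\lambda_l)} .$$
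Applying (11) to $(1,i)^T/\sqrt2$ shows that $\lambda_1\ge\rho^2$. Applying it to $z_2$ shows that $\lambda_2\ge\rho^2$ or $|z_2^*Jz_2|<\mu$. Every entry therefore has modulus at most $\mu$, and $\|XJX\|_\infty\le2\mu$.

*Step 4 (Averaging along a motion).* Consider a motion with asymptotic error $\varepsilon<\infty$, and let $q(t)=(\cos\theta(t),\sin\theta(t))^T$. Then $\dot q^TJq=\|\dot q\|=\dot\theta$.

The integral $\int_0^T\dot q^TZ(D)q\,dt$ stays bounded as $T\to\infty$. To see this, note that the symmetric matrix $Z(\infty)$ contributes a total derivative. Up to bounded terms, integration by parts turns the remainder into $-\int_0^Tq^TZ_1(D)q\,dt$, where $Z_1=s(Z-Z(\infty))$. This function is bounded and skew-Hermitian on the axis. Its constant part is thus skew-symmetric, and its kernel satisfies $h(t)^T=-h(-t)$. The constant part and the double integral over $[0,T]^2$ contribute zero. The rest is bounded because $h$ decays exponentially.

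Now apply (12) to $q$, multiply by $\dot q^T$, integrate over $[0,T]$, and divide by $\theta(T)-\theta(0)\to\infty$. This gives
$$1\le[(XJX)(D)q]+[H(D)Pq].$$
We have $[H(D)y]=0$ and $[y-Pq]=\varepsilon$. By (10), there is a constant $c_1=c_1(n_y)\ge1$ with
$$1\le c_1n\,(\mu+\varepsilon\delta^{-1/2}).$$
Choose $\mu=1/(2c_1n)$. Then $\varepsilon\ge\mu\sqrt\delta=c_0\mu^{11/2}/n\ge c\,n^{-7}$. $\blacksquare$

**Remark 1 (Prescribed timing).** With the timing fixed to $\theta=t$, even one missing input causes an error that no increase in order removes. Consider a stabilizable plant with $n_u=1$ and $n_y=2$, reduced as in Step 1. Choose a unit vector $a$ with $a^*G(i)=0$. The time average of $a^*y(t)e^{-it}$ tends to zero, so the first Fourier coefficient of a reference tracked within $\varepsilon$ lies within $\varepsilon$ of the line $a^\perp$. For $(\cos t,\sin t)$ and $(\cos t,\frac12\sin t)$, these coefficients have a determinant of modulus $1/8$, and their norms sum to less than $1.3$. One of the two references is therefore missed by more than $1/11$.

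## IV. Design of Suitable Plants and Timings

Suppose a plant made its second output the harmonic conjugate of its first. The boundary values of a Riemann map would then be an exact motion along any Jordan curve around the origin. No plant of finite order has this property. We use a ladder that imitates conjugation only coarsely, and we adapt the Riemann map to the ladder.

### A. A Ladder Plant

For $m\ge1$ define
$$\Phi(s)=\begin{pmatrix}1&0\\-s&1\end{pmatrix}\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad M_m(s)=\Phi(2^{-m-1}s)\,\Phi(2^{-m}s)\cdots\Phi(2^{-2}s)\,\Phi(s)^m,$$
$$G_m(s)=\frac1{(s+1)^{4m}}\,M_m(s)\begin{pmatrix}1\\0\end{pmatrix}.\tag{13}$$
The numerator has degree at most $4m-1$. Its entries have no common zero, since $\det M_m=1$. Let $\Sigma_m$ consist of a minimal realization of (13) and the channels $\dot y_k=-y_k+u_{k-1}$ for $3\le k\le n_y$. This plant is stable and minimal. It has $n_y-1$ inputs and order $4m+n_y-2$.

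Differential shears of this kind occur in [6]–[8]. Geometrically graded ladders are familiar from the approximation of Dirichlet-to-Neumann maps [13].

**Lemma 1 (Alignment).** *For every integer $k\ge1$, the sine of the angle between the complex lines spanned by $G_m(ik)$ and $M_m(ik)(1,-i)^T$ is at most $4^{-m}$.*

*Proof.* The unitary matrix $\operatorname{diag}(1,i)$ transforms $\Phi(i\lambda)$ into $\begin{pmatrix}1&\lambda\\\lambda&1+\lambda^2\end{pmatrix}$. It takes the two starting vectors to $(1,0)^T$ and $(1,1)^T$. For $\lambda\ge0$ this matrix does not decrease the entry sum of a nonnegative vector, and for $\lambda\ge1$ it at least doubles it. The two images thus have entry sums at least $2^m$ and $2^{m+1}$. The product of their norms is at least $4^m$, and their determinant is one. $\blacksquare$

### B. Geometric Construction of the Timing

We use the Riemann mapping theorem for linear elliptic systems [11], [12, Chap. 9] in the following form.

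> Let $\Omega$ be a Jordan domain containing $0$. Let $\mu_1,\mu_2$ be measurable on the unit disc with $|\mu_1|+|\mu_2|\le k<1$. Then some sense-preserving quasiconformal map $f$ of the disc onto $\Omega$ satisfies $f(0)=0$ and $f_{\bar z}=\mu_1f_z+\mu_2\overline{f_z}$ almost everywhere. It extends to a homeomorphism of the closures.

Let $\Omega$ be the domain enclosed by the first two coordinates of $p\in\mathcal Q_K$. We describe the punctured disc by a time $t\in\mathbb R/2\pi\mathbb Z$ and a depth $d\ge d_0=2^{-m}$, through $z=e^{i\zeta}$ with $\zeta=t+i(d-d_0)$. Divide the depths up to $2m+1$ into the cells
$$[2^{-j},2^{1-j}]\quad\text{and}\quad[2j-1,2j+1],\qquad j=1,\dots,m .$$
Fix $\eta\in(0,1)$. Set $(\gamma_1,\gamma_2)=(1,\eta)$ in the shallow half of each cell and $(\eta,1)$ in the deep half. For $d>2m+1$ set $(\gamma_1,\gamma_2)=(1,1)$. Consider the system
$$\partial_dY_1=-\gamma_2\,\partial_tY_2,\qquad \partial_dY_2=\gamma_1\,\partial_tY_1.\tag{14}$$

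With $f=Y_1+iY_2$ and $k_l=(1-\gamma_l)/(1+\gamma_l)$, it reads
$$f_{\bar\zeta}=\tfrac12(k_1+k_2)f_\zeta+\tfrac12(k_1-k_2)\overline{f_\zeta}.$$
The moduli of the coefficients sum to $\max\{k_1,k_2\}\le(1-\eta)/(1+\eta)$. Passing from $\zeta$ to $z$ leaves these moduli unchanged. The mapping theorem therefore provides a solution $Y=(Y_1,Y_2)^T$ that maps the closed disc homeomorphically onto $\overline\Omega$ and the center to $0$. Its boundary values are
$$y^\star(t):=Y(t,d_0)=\big(p_1(\theta(t)),\,p_2(\theta(t))\big)^T,\tag{15}$$
where $\theta$ is continuous, strictly increasing, and satisfies $\theta(t+2\pi)=\theta(t)+2\pi$. This defines the timing.

The ladder corresponds to the limit $\eta\to0$, in which (14) loses ellipticity. We therefore need a continuity estimate that does not depend on $\eta$. It uses the length–area method and Widman's hole-filling argument [14], with a separate crosscut for each coordinate.

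**Lemma 2 (Uniform continuity of the reference).** *Let $\vartheta=576K^4/(1+576K^4)$. For every $\eta\in(0,1)$ and every $t_0$,*
$$\operatorname{osc}_{[t_0-2^{-m},\,t_0+2^{-m}]}y^\star\le43K^2\vartheta^{(m-1)/2}.$$

*Proof.* By (14), the Jacobian of $Y$ is
$$\mathcal J=\gamma_1(\partial_tY_1)^2+\gamma_2(\partial_tY_2)^2\ge\|\partial_dY\|^2 .$$
Let $\mathcal B(r)=[t_0-r,t_0+r]\times[d_0,r]$ for $d_0\le r\le1$. The area of $Y(\mathcal B(r))$ is $\mathcal A(r)=\iint_{\mathcal B(r)}\mathcal J$, and $\mathcal A(1)\le\pi$. Fix $r=2^{-j}$ with $1\le j\le m$, and put $\Delta=\mathcal A(2r)-\mathcal A(r)$.

*Step 1 (Two crosscuts).* The map $Y$ is absolutely continuous on almost every coordinate line. By Fubini's theorem we can choose such lines at $t_-\in(t_0-2r,t_0-r)$ and $t_+\in(t_0+r,t_0+2r)$ on which the integral of $\mathcal J$ over the depths $[d_0,2r]$ is at most $\Delta/r$. By the Cauchy–Schwarz inequality, each of these two segments has an image of length at most $\sqrt{2\Delta}$.

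For $l=1,2$, one half of the cell $[r,2r]$ has $\gamma_l=1$. This half contains a depth $d_l$ at which $Y_l$ is absolutely continuous in $t$ and
$$\int_{t_0-2r}^{t_0+2r}(\partial_tY_l)^2\,dt\le2\Delta/r .$$
Thus $Y_l$ varies by at most $\sqrt{8\Delta}$ on this segment.

Let $\Gamma_l$ be the crosscut that descends from $(t_-,d_0)$ to depth $d_l$, crosses to $t_+$, and returns to $(t_+,d_0)$. The coordinate $Y_l$ varies by at most $\sqrt{32\Delta}$ along $\Gamma_l$. The two crosscuts have the same endpoints, so
$$\|y^\star(t_+)-y^\star(t_-)\|\le8\sqrt\Delta .$$

*Step 2 (Diameter bound).* By Definition 1, one of the two boundary arcs between $t_-$ and $t_+$ has an image of diameter at most $8K\sqrt\Delta$. Let $\mathcal D_l$ be the closed part of the disc enclosed by this arc and $\Gamma_l$. Since $Y$ is an open map, $Y_l$ takes its extreme values over $\mathcal D_l$ on the boundary of $\mathcal D_l$. Hence $|Y_l-y_l^\star(t_-)|\le8K\sqrt\Delta$ on $\mathcal D_l$, and
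$$\|Y-y^\star(t_-)\|\le12K\sqrt\Delta\quad\text{on }\mathcal D_1\cap\mathcal D_2 .$$

If the arc is $[t_-,t_+]$, this intersection contains $\mathcal B(r)$. Otherwise it contains the center of the disc. Then $1/K\le12K\sqrt\Delta$, so that $\operatorname{diam}\Omega\le2\le24K^2\sqrt\Delta$. In both cases
$$\operatorname{diam}Y(\mathcal B(r))\le24K^2\sqrt\Delta.\tag{16}$$

*Step 3 (Iteration).* The area of a set is at most its squared diameter. Thus (16) gives $\mathcal A(r)\le576K^4(\mathcal A(2r)-\mathcal A(r))$, that is, $\mathcal A(r)\le\vartheta\mathcal A(2r)$. It follows that $\mathcal A(2^{1-m})\le\pi\vartheta^{m-1}$. Now apply (16) with $r=2^{-m}$ and use $24\sqrt\pi<43$. $\blacksquare$

### C. Accuracy of the Ladder

**Theorem 3 (Exponential accuracy with one missing input).** *Let $n_y\ge2$, $m\ge1$, $K\ge1$ and $p\in\mathcal Q_K$. There are a smooth periodic input and a smooth timing with positive periodic speed such that, from every initial state, $\Sigma_m$ satisfies*
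$$\limsup_{t\to\infty}\|y(t)-p(\theta(t))\|\le43\Lambda K^2\vartheta^{(m-1)/2}+9\cdot2^{-m}.$$

*Proof.*

*Step 1 (Fourier coefficients).* Let $\hat Y_k(d)$ be the $k$th Fourier coefficient of $Y(\cdot,d)$. The map $Y$ is locally in $W^{1,2}$ and continuous up to the boundary. Hence (14) gives
$$-\partial_d\hat Y_k=ik\begin{pmatrix}0&\gamma_2\\-\gamma_1&0\end{pmatrix}\hat Y_k .$$
For $d>2m+1$ the map $f$ is holomorphic, and $f(0)=0$. In that region $\hat Y_0=0$, and $\hat Y_k$ is a multiple of $(1,-i)^T$ for $k\ge1$.

Integrating outwards, we find that $\hat Y_0(d_0)=0$ and that $\hat Y_k(d_0)$ is a multiple of $M_m^\eta(ik)(1,-i)^T$. Here $M_m^\eta$ is the product of the transition matrices of the cells. For a cell of thickness $2\ell$, this matrix tends to $\Phi(ik\ell)$ as $\eta\to0$. Therefore $M_m^\eta(ik)\to M_m(ik)$.

We have $\|\hat Y_k(d_0)\|\le1$. By Lemma 1 we can fix $\eta$, depending only on $m$, so that $\hat Y_k(d_0)$ lies within $2\cdot4^{-m}$ of the line spanned by $G_m(ik)$ for all $1\le k<2^{m+1}$.

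*Step 2 (A periodic output).* By (2) and Lemma 2, the function $\phi_{2^{-m}}*y^\star$ differs from $y^\star$ by at most $43\Lambda K^2\vartheta^{(m-1)/2}$. It is a trigonometric polynomial with frequencies $0<|k|<2^{m+1}$.

Project its $k$th coefficient onto the line spanned by $G_m(ik)$, for each of these $k$. The result is real and differs from the original polynomial by at most
$$2\cdot2^{m+1}\cdot2\cdot4^{-m}=8\cdot2^{-m}.$$
Since $G_m(ik)\ne0$, it is the periodic response of (13) to a real trigonometric input. By stability, this response is approached from every initial state.

*Step 3 (Timing and remaining outputs).* Convolve the timing in (15) with a narrow, smooth, nonnegative kernel of unit mass. The result has a smooth, positive, periodic derivative, and $p(\theta(t))$ changes arbitrarily little. The remaining channels of $\Sigma_m$ reproduce smooth periodic approximations of $p_k(\theta(t))$ for $k\ge3$. Together these two errors can be kept below $2^{-m}$. $\blacksquare$

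**Remark 2 (Timing law and constraints).** All derivatives of the constructed timing are bounded. It can therefore be generated by the integrator chain of [1], of any length, with a bounded virtual input. The input of the ladder is bounded by a constant that depends only on $m$. The speed profile is dictated by the path and cannot be assigned freely, in agreement with Remark 1.

## V. Example: The Snowflake Path

We now exhibit a path to which both Theorem 1 and Theorem 3 apply. Let $p_S$ be the von Koch snowflake, centered at the origin, scaled to lie in the open unit disc, and traversed counterclockwise. Give the $3\cdot4^j$ pieces of generation $j$ equal parameter lengths. The snowflake is a quasicircle, see for instance [15]. Hence $p_S\in\mathcal Q_K$ for all sufficiently large $K$.

Put $\alpha=\ln3/\ln4$. An interval with $|I|\le1$ is covered by two adjacent pieces of parameter length comparable to $|I|$. It also contains a whole piece of comparable parameter length. These pieces have diameter comparable to $|I|^\alpha$, which gives the first inequality of Assumption 1.

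Each generation turns subpieces by $0^\circ$ or $\pm60^\circ$. After three generations, a piece thus contains subpieces in all six orientations. Each of them carries an equilateral spike whose three corners lie on the curve. Given a unit vector $\nu$, one of these spikes points within $30^\circ$ of $\nu$. At its tip, $\nu^Tp_S$ exceeds the values at both base corners by at least half the side length. This gives the second inequality.

For $n_y=2$ we set $p_*=p_S$. For $n_y>2$, the Appendix adds coordinates to $p_S$ so that the resulting path $p_*$ still satisfies Assumption 1.

**Corollary 1 (Optimal rate in Problem 1).** *Let $n_y\ge2$ and $n_u=n_y-1$. There is a constant $K_0$ with the following property. For each $K\ge K_0$ there are $c_1,c_2>0$ such that, for all large $n$,*
$$e^{-c_1n}\le\inf_{\Sigma\text{ of order}\le n}\ \sup_{p\in\mathcal Q_K}\operatorname{err}(\Sigma,p)\le e^{-c_2n}.$$
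*The same holds if the supremum is restricted to smooth regular paths in $\mathcal Q_K$.*

*Proof.* Theorem 3 gives the upper bound. Theorem 1, applied to $p_*$, gives the lower bound.

For the last statement, write the snowflake as the image of the unit circle under a quasiconformal map of the plane [9]. This map is a locally uniform limit of smooth diffeomorphisms with the same dilatation bound [12, Chap. 5]. Their images of the circle satisfy condition ii) of Definition 1 with a common constant [9]. Smoothing any remaining coordinates as well, we obtain smooth regular paths in a fixed class $\mathcal Q_{K_0}$ that converge uniformly to a reparametrization of $p_*$. The claim follows from (4). $\blacksquare$

**Corollary 2 (Generic failure of exact convergence).** *For every plant (3), the closed paths with $\operatorname{err}(\Sigma,p)>0$ form an open and dense set in the uniform norm. In particular, every closed path is a uniform limit of smooth regular paths for which [1, Problem 2] is unsolvable for all profiles with $\liminf\dot\theta_{ref}>0$.*

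*Proof.* Openness follows from (4). Let $p$ be Lipschitz and $\rho>0$. Since $\alpha<1$, (1) shows that $p+\rho p_*$ satisfies Assumption 1 for small $l_0$. Theorem 1 then gives density. Finally, smooth regular closed paths are dense when $n_y\ge2$. $\blacksquare$

## VI. Conclusions

For linear plants on closed paths, the timing cannot in general replace an actuator exactly. With a suitably designed plant it replaces one actuator on all of $\mathcal Q_K$, up to an error that is exponentially small in the order. For large $K$ this rate is optimal up to the constant in the exponent. For stabilizable plants with two missing actuators, the worst-case error decays at best polynomially.

The exponential lower bound uses paths with detail on many scales. The optimal rate for paths with a fixed curvature bound remains open, and so does the best exponent in Theorem 2.

## Appendix: A Rough Path in Higher Dimensions

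Let $n_y>2$, and let $c_\pm$ be the constants of $p_S$ in Assumption 1 with $l_0=1$. For a large integer $b$ define
$$p_*=(p_S,\Psi),\qquad \Psi(\theta)=\sum_{j\ge0}b^{-\alpha j}\psi(b^j\theta),\qquad \psi(\theta)=\big(\cos\theta,\dots,\cos((n_y-2)\theta)\big).$$
On an interval $I$, the $j$th term oscillates by $O(b^{-\alpha j}\min\{1,b^j|I|\})$. Summing these bounds shows that $\Psi$ is Hölder continuous with exponent $\alpha$.

Write a unit vector as $\nu=(\nu',\nu'')$ with $\nu'\in\mathbb R^2$, and put $\beta=\min\{1/2,\,1/(16\pi c_+)\}$.

*Case $\|\nu'\|\le\beta$.* Take an interval of length $4\pi b^{-j}\le1$. The function $\nu''^T\psi$ has mean zero and mean square $\|\nu''\|^2/2$, so its range has length at least $\sqrt2\,\|\nu''\|\ge1$. The interval covers two periods of the $j$th term, which therefore has a peak of height at least $b^{-\alpha j}$. The snowflake part oscillates by at most $b^{-\alpha j}/4$. All other terms together oscillate by $b^{-\alpha j}\,O(b^{\alpha-1}+b^{-\alpha})$.

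*Case $\|\nu'\|>\beta$.* Take an interval of length $l=b^{-j-1/2}$ with $j\ge0$. The snowflake part has a peak of height at least $\beta c_-l^\alpha$. The function $\Psi$ oscillates by $l^\alpha\,O(b^{(\alpha-1)/2}+b^{-\alpha/2})$.

The implied constants do not depend on $j$ or on large $b$. Fix $b$ so large that, by (1), at least half of the peak survives in both cases. Every interval with $|I|\le1$ contains intervals of both kinds with length at least $|I|/b$. Hence $p_*$ satisfies Assumption 1.
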